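# Online Fixed-Radius Hamming Search in Linear Space Using Contraction Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Hamming Weight Tree of Eghbali, Ashtiani and Tahvildari stores $n$ binary codes of length $p$ in linear space and accepts insertions. If the codes are uniformly random, it finds those within distance $r$ of a query in expected time $O(p\log p(\log n)^{4r})$. For every fixed $r$, we give an online structure of $O(np)$ bits that answers these queries exactly, on any dataset, in expected time $O(p\log n)+\tilde O((\log n)^{2r}+N_R)$. Here $N_R$ counts the codes within distance $R=O(r\log(r+1))$ of the query, and $\tilde O$ hides powers of $\log p$. The expectation is over the structure's own random bits, on which the data and the query must not depend. The term $N_R$ drops out for uniform data. It also drops out for every dataset if one neighbor at distance at most $R$ is an acceptable answer. The best earlier linear-space bound for arbitrary data has exponent $4r$ when $r\ge3$. We improve on it unless $N_R$ is itself about that large.

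**Index Terms**—Nearest neighbor search, binary codes, linear space, online search, function inversion

## 1 Introduction

Images and documents are often represented by binary codes, and finding similar objects then means finding codes at small Hamming distance. In the *$r$-neighbor problem* we store $n$ codes of length $p$ and must report those within distance $r$ of a query $\mathbf q$. When the collection is large and growing, the index should take no more room than the codes, and it should accept new codes without knowing how many will arrive.

Eghbali, Ashtiani and Tahvildari [1] designed the Hamming Weight Tree (HWT) for this setting. Their Theorem 1 bounds its expected search cost by $O(p\log p(\log n)^{4r})$ for independent uniform codes. Real codes can be sparse, correlated and clustered, and the theorem says nothing about them. Bibbens, Borevitz and McCauley [2] recently reached the same exponent $4r$ for arbitrary static data in linear space. We ask: *can an online linear-space index have a much smaller exponent, with a cost that depends on the data only through its size and the codes near the query?*

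We give such an index, the *contraction tree*. Let $N_\rho(\mathbf q)$ be the number of stored codes within distance $\rho$ of $\mathbf q$. For fixed $r$, any dataset and any query, the expected search time is

$$O(p\log n)+\tilde O\big((\log n)^{2r}+N_R(\mathbf q)\big),\qquad R=\big(2\lceil\log_3(4r+1)\rceil+1\big)r. \tag{1}$$

Answers are always exact. The time bound assumes that the data and the query do not depend on the index's random bits. Two consequences follow.

- For uniform data, the exponent $4r$ of [1] becomes $2r$. The same holds for any random dataset in which each code has min-entropy at least $\log_2 n+R\log_2p$, with no independence among bits or codes. In both cases the query is fixed in advance.
- For every dataset and query, in expected time $O(p\log n)+\tilde O((\log n)^{2r})$ the index either returns a code within distance $R$ or certifies that there is none within distance $r$.

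The result has three limitations. The radius is fixed when the index is built. Insertion takes expected amortized time $O(p\log n)+\tilde O((\log n)^{2r+1})$, compared with $O(p\log p)$ for HWT. Finally, (1) counts codes within distance $R$ rather than $r$, so it does not improve on [2] for exact queries with very crowded neighborhoods.

## 2 Background Review

Exactly uniform data is an easy case. Backtracking in a trie has exponent $r+1$ [3], and multi-index hashing is faster still when the codes are long enough [4], [5]. Kanda and Tabei [6] give a dynamic trie for this problem. We do not improve on these methods for uniform data. Our gain is for the datasets to which their analyses do not apply.

For arbitrary data, errata trees [7], [8] have query exponent $r$, but use $O(n\log^rn)$ words in addition to the codes. For binary texts, Kociumaka and Radoszewski [9] save up to nearly two of these logarithmic factors. The linear-space bounds are listed below, up to powers of $\log p$ and $\log\log n$. The comparison is meant for $r\ge3$, since smaller radii admit special constructions.

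| Method | Data | Online | Space | Search time |
|---|---|---|---|---|
| HWT [1] | uniform | yes | $O(np)$ bits | $p\log^{4r}n$, expected |
| Chan et al. [10] | any | no | $O(np)$ words | $p+\log^{r(r+1)}n+N_r$ |
| Bibbens et al. [2] | any | no | $O(np)$ words | $p+\log^{4r}n+N_r\log^{2r}n$ |
| This paper | any | yes | $O(np)$ bits | $p\log n+\log^{2r}n+N_R$, expected |

Paying for codes somewhat beyond the search radius is familiar from locality-sensitive hashing [11], [12]. For a constant ratio $R/r$, however, the remaining worst-case cost of that method is a power of $n$.

Like [2] and [13], we save space by *function inversion*: a large lookup table is replaced by one that is $\sigma$ times smaller, and missing entries are recomputed. This takes time about $\sigma^2$ for a function with few collisions [14], and about $\sigma^3$ for an arbitrary function [15]. Recent work improves the cubic bound by logarithmic factors [16]. The difficulty is that collisions anywhere in the table slow down every query.

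Our main new step, in Section 3.3, removes these collisions. Codes that cause many of them are merged into fewer objects, which are searched recursively. The saving from merging outweighs the cost of finding the merged object, so the exponent of $\sigma$ tends to 2 on every dataset.

The other ingredients are known. Hashing into buckets of small diameter and then recentering comes from [11], [17]. Keys formed by deletion go back to [18]. Proposition 2 uses rainbow tables [19], and closely related analyses appear in [16], [20]. We prove it in the form we need and claim no novelty for it. Keeping one of many representations by a hash condition is in the spirit of [21].

## 3 Contraction Tree

The dataset $\mathcal B\subseteq\{0,1\}^p$ consists of $n$ distinct codes, with $p\ge2$. A repeated code is stored and reported once. The integers $r,d\ge1$ are constants, and hidden constants and exponents may depend on them. We put

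$$\gamma_d=2+\frac{2}{3^d-1},\qquad\text{so that}\qquad \gamma_1=3,\qquad (3-\gamma_d)\gamma_{d-1}=\gamma_d\quad(d\ge2). \tag{2}$$

We use a word RAM with $\Theta(L)$-bit words, where $\log_2(np)\le L=O(p)$. Since $n\le2^p$, the choice $L=\Theta(\log(np))$ is always allowed. The notation $\tilde O$ hides powers of $\log p$, and therefore powers of $\log L$.

A pairwise independent hash function on keys of $\tilde O(1)$ words, with range size a power of two, can be stored and evaluated at cost $\tilde O(1)$ [22]. Dictionaries on such keys are ordinary hash tables. Unless stated otherwise, expectations are over the algorithm's random bits, with the data and query fixed.

A search procedure has *overhead* $T$ if, at every moment, it has used at most $T+\tilde O(k)$ time, where $k$ is the number of outputs so far.

### 3.1 From Codes to Small Sets

Assign each of the $p$ positions independently and uniformly to one of $r+1$ classes. For each class, put codes that agree on that class into the same *bucket*, and choose one member of each bucket as its *center*. An $r$-neighbor of $\mathbf q$ agrees with $\mathbf q$ on some class, so at most $r+1$ buckets need to be searched.

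**Proposition 1.** *There is an integer $\ell$ with $L\le\ell=O(L)$ such that, with probability at least $1/2$, every code is within distance $\ell-r$ of the center of each of its buckets.*

**Proof.** Two codes at distance greater than $\ell-r$ agree on a given class with probability at most $e^{-(\ell-r)/(r+1)}$. Take a union bound over at most $(r+1)n^2$ choices of a class and a pair. □

We redraw the classes until this conclusion holds. Inside a bucket, a string is represented by the set of positions where it differs from the center. The stored sets have size at most $\ell$, and so does the set of any query with an $r$-neighbor in that bucket.

As a packed sorted list, such a set occupies $O(\log p)$ words. Deleting an entry with a given index takes $\tilde O(1)$ time. So does testing whether two sets differ in at most $r$ elements: find the first differing entry by binary search, delete the smaller of the two, and repeat at most $r+1$ times. The end of a list counts as $+\infty$.

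Elements that belong only to the query can be guessed, at a cost of $\ell$ each. Elements that belong only to a stored set are harder, since each has up to $p$ possible values. We isolate this part of the problem.

Fix $0\le a\le r$. An *item* is a pair $(\lambda,x)$, where $\lambda$ is a label of $\tilde O(1)$ words and $x$ is a set of at most $\ell$ positions. A *petal* of the item is a subset $M\subseteq x$ with $|M|\le a$, and the *key* of this petal is $(\lambda,x\setminus M)$. A *request* is a pair $(\lambda,y)$ with $|y|\le\ell$. An item *matches* a request if the request is one of its keys.

Let $W$ be the least power of two that is at least $(\ell+1)^a$. An item has at most $W$ petals, with distinct keys. We number the petals by reading their sorted tuples of indices, padded with zeros, in base $\ell+1$. For a family $\mathcal F$ of items, a dictionary of all keys takes $\tilde O(|\mathcal F|W)$ words. Sections 3.2–3.4 reduce this by a factor $\sigma$.

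### 3.2 Search When Keys Rarely Collide

**Proposition 2.** *Let $N\le2^{O(L)}$ be a power of two, and let $1\le D,t\le L^{O(1)}$ with $t$ an integer. Let $f$ be a function on $[N]$ that can be evaluated in expected time $\tilde O(1)$. Suppose that at most $DN$ ordered pairs $(u,v)$, including those with $u=v$, satisfy $f(u)=f(v)$.*

*There is a structure of expected size $\tilde O(\lceil N/t\rceil)$ that always lists $f^{-1}(y)$ exactly, with expected overhead $\tilde O(Dt^2)$. It is built in expected time $\tilde O(Nt)$, with working space of the same order as its size bound.*

**Proof.** If $N<4Dt^2$, scan the domain. Otherwise let $m=\lfloor N/(4Dt)\rfloor\ge N/(8Dt)$.

*One table.* Draw $h_1,\dots,h_t$ independently from a pairwise independent family with range $[N]$. For $i\in[m]$, define chain $i$ by

$$y_{i,0}=i,\qquad u_{i,j}=h_j(y_{i,j-1}),\qquad y_{i,j}=f(u_{i,j})\qquad(1\le j\le t).$$

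A chain is *clean* if no other chain has the same endpoint $y_{i,t}$. Store the map $y_{i,t}\mapsto i$ for the clean chains. An element is *covered* if it equals some $u_{i,j}$ on a clean chain.

Given $y$, try each column $j$. Continue from $y$ to column $t$ as though $y=y_{i,j}$, and look up the endpoint. If a chain is found, regenerate it and check its $j$th element. This finds every covered preimage of $y$ in time $\tilde O(t^2)$.

*Coverage.* Fix $v$ with $|f^{-1}(f(v))|\le Dt$. By hypothesis, at most $N/t$ elements fail this condition. Let $X_{ij}$ be the event $u_{i,j}=v$. For $i'\ne i$, let $Z_{ii'c}$ be the event that $c$ is the first column with $y_{i,c}=y_{i',c}$.

Given $h_1,\dots,h_{c-1}$, the element $u_{i,c}$ is uniform. If chains $i$ and $i'$ have not yet met, the pair $(u_{i,c},u_{i',c})$ is uniform as well. Hence

$$\Pr[X_{ij}\cap Z_{ii'c}]\le\begin{cases}D/N^2,&c\ne j,\\ Dt/N^2,&c=j.\end{cases}$$

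Summing over $i'$ and $c$ gives

$$\Pr[X_{ij}\text{ and chain }i\text{ is clean}]\ge\frac1N-\frac{2mDt}{N^2}\ge\frac1{2N}.$$

For fixed $j$ these events are disjoint, so their union $Y_j$ has probability at least $m/(2N)$. For $j<j'$,

$$\Pr[Y_j\cap Y_{j'}]\le\sum_{i,i'}\Pr[X_{ij}\cap X_{i'j'}]=m^2/N^2.$$

Put $\beta=mt/N$, so that $1/(8D)\le\beta\le1/4$. By inclusion–exclusion, $v$ is covered with probability at least $\beta/2-\beta^2/2\ge1/(32D)$.

*The structure.* Use $\lceil32D\ln(2t)\rceil$ independent tables. The expected number of elements covered by none is at most $2N/t$. Store these in a dictionary of lists indexed by their $f$-values. The tables and their hash functions take $\tilde O(D(m+t))=\tilde O(N/t)$ words, because $N\ge4Dt^2$. A search consults all tables, removes repetitions among their answers, and then reads the stored list for $y$.

To find the uncovered elements, split the domain into $t$ blocks. For each block, regenerate all clean chains and mark the elements of that block which occur. Each pass takes $\tilde O(N)$ time and $O(N/t)$ space. □

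We will apply this to the map from (item, petal) pairs to keys. On an arbitrary family, that map has too many collisions.

### 3.3 Contracting Crowded Keys

Items that share a key could be replaced by that key. A request would then have to guess the deleted petal, which costs a factor $W$. However, an item that causes many collisions has many crowded keys, and any one of them will do. We can therefore keep only a sample of the keys, and the request needs to try only the guesses in that sample.

Fix $C\ge1$ and $1<\sigma\le W$. Put $J=\lceil\log_2\sigma\rceil$, so that $2^J\le W$.

**Peel.** Start with $\mathcal F_0=\mathcal F$. For $j=0,\dots,J$, let $H_j$ be the set of keys shared by at least $C2^j$ items of $\mathcal F_j$. An item of $\mathcal F_j$ *retires at stage $j$* if at least $W/2^j$ of its keys lie in $H_j$. The other items form $\mathcal F_{j+1}$. The items of $\mathcal F_{J+1}$ are the *survivors*.

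**Proposition 3.**

*(i) Each item of $\mathcal F_j$ has at most $2W/2^j$ keys in $H_j$, and $|H_j|\le2|\mathcal F|W/(C4^j)$.*

*(ii) At most $|\mathcal F|W/\sigma$ (survivor, petal) pairs have their key in $H_J$. Among the other (survivor, petal) pairs, at most $(2J+1)CW|\mathcal F|$ ordered couples have equal keys.*

**Proof.** The first claim of (i) is trivial for $j=0$. For $j\ge1$ it holds because $H_j\subseteq H_{j-1}$ and the item did not retire at stage $j-1$. Counting incidences between $\mathcal F_j$ and $H_j$ gives the second claim.

For (ii), a survivor has fewer than $W/2^j$ keys in $H_j$, for every $j\le J$. Taking $j=J$ gives the first claim. A key outside $H_j$ is shared by fewer than $C2^j$ survivors. Now fix a survivor, and sum over its keys outside $H_J$ the number of survivors sharing each key. Keys outside $H_0$ contribute at most $CW$. For each $j<J$, keys in $H_j\setminus H_{j+1}$ contribute at most $(W/2^j)C2^{j+1}=2CW$. □

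So Proposition 2 can handle the survivors. The retired items are merged as follows.

**Contract.** A *trial at stage $j$* draws two independent random objects:

- a set $U$ of positions, whose membership indicators are unbiased and $2a$-wise independent;
- a pairwise independent hash function $g$ on sets, which takes the value $0$ with probability $\pi=2^j/(4W)$.

A random polynomial of degree less than $2a$ over a binary field describes $U$ in $\tilde O(1)$ space.

Let $(\lambda,x)$ retire at stage $j$. Its petal $M$ is *selected* if

$$(\lambda,x\setminus M)\in H_j,\qquad M\subseteq U,\qquad g\big((x\cap U)\setminus M\big)=0.$$

If exactly one petal $M$ is selected, the *image* of the item is the new item

$$\Big(\big(\lambda,\ (x\cap U)\setminus M\big),\ x\setminus U\Big). \tag{3}$$

In that case the trial *serves* every petal $A$ of $(\lambda,x)$ with $A\cap U\subseteq M$. Otherwise the item has no image and none of its petals is served.

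For a set $y$, define

$$\Gamma(y)=\{c\subseteq y\cap U:\ |(y\cap U)\setminus c|\le a,\ g(c)=0\}.$$

The request $(\lambda,y)$ *spawns* the requests $((\lambda,c),\,y\setminus U)$ for $c\in\Gamma(y)$.

**Proposition 4.** *A trial at stage $j$ has the following properties.*

*(i) The expected number of distinct images is at most $|\mathcal F|/(C2^j)$. For each $y$ with $|y|\le\ell$, we have $\mathbb E|\Gamma(y)|\le2^j$.*

*(ii) Each petal of an item retiring at stage $j$ is served with probability at least $4^{-a}/8$.*

*(iii) If the petal $A$ of $(\lambda,x)$ is served, then the image of $(\lambda,x)$ matches a request spawned by $(\lambda,x\setminus A)$.*

*(iv) If the image of $(\lambda',x)$ has the same label as a request spawned by $(\lambda,y)$, then $\lambda'=\lambda$ and $|(x\triangle y)\cap U|\le2a$.*

**Proof.** (i) Every image equals $((\lambda,z\cap U),z\setminus U)$ for some $(\lambda,z)\in H_j$ with $g(z\cap U)=0$. The expected number of such keys is $\pi|H_j|$, and Proposition 3(i) applies. Also $\mathbb E|\Gamma(y)|\le\pi W$.

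(ii) Fix the item $(\lambda,x)$ and its petal $A$. The item has between $W/2^j$ and $2W/2^j$ petals with keys in $H_j$. Let $M$ be one of them. With probability at least $4^{-a}$, the set $U$ contains $M$ and is disjoint from $A\setminus M$. Fix such a $U$.

Distinct petals inside $U$ give distinct arguments to $g$. By pairwise independence, $M$ is the only selected petal with probability at least

$$\pi\big(1-\pi\cdot2W/2^j\big)=\pi/2,$$

and then $A$ is served. These events are disjoint for different $M$. Their total probability is at least $(W/2^j)\,4^{-a}\,\pi/2=4^{-a}/8$.

(iii) Let $y=x\setminus A$, let $M$ be the selected petal, and put $c=(x\cap U)\setminus M$. Since $A\cap U\subseteq M$, we have $c=(y\cap U)\setminus M$, so $c\in\Gamma(y)$. Moreover, $y\setminus U$ is obtained from $x\setminus U$ by deleting at most $a$ elements.

(iv) Let the common label be $(\lambda,c)$. Both $x\cap U$ and $y\cap U$ consist of $c$ and at most $a$ further elements. □

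By part (i), a trial multiplies the number of requests by at most $2^j$ and divides the number of items by $C2^j$. For a fixed amount of space, the cost of inversion is at least quadratic in the number of items, so the exchange is favorable.

### 3.4 Tree of Depth $d$

**Proposition 5.** *Let $\mathcal F$ be a nonempty family of items and let $1\le\sigma\le W$. There is a structure with expected size and construction space $\tilde O(|\mathcal F|W/\sigma)$, and expected construction time $\tilde O(|\mathcal F|W\sigma)$, with the following property.*

*After a preparation step of $\tilde O(W)$ time that depends only on $y$, any request $(\lambda,y)$ is answered with expected overhead $\tilde O(\sigma^{\gamma_d})$. The answer is a list that*

*(a) contains every matching item;*

*(b) contains only items $(\lambda,x)$ with $|x\triangle y|\le(2d+1)a$;*

*(c) contains each item $\tilde O(1)$ times.*

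**Proof.** If $\sigma=1$, store every key with its list of items. We call this structure a *leaf*. It needs no preparation, has expected overhead $\tilde O(1)$, and returns exactly the matching items, which are at distance at most $a$.

Now let $\sigma>1$. Then $a\ge1$ and $\ell\le W$. We use induction on $d$.

*Structure.* Peel with $C=\sigma^{\gamma_d-2}$, and run $K=\lceil8\cdot4^a\ln W\rceil$ independent trials at each stage. The root stores $\mathcal F$, $H_J$ and three further parts.

1. **Children.** For each trial at stage $j$ that has an image, build a child on its distinct images, with fresh random bits, depth $d-1$, and parameter
$$\sigma_j=\max\{1,\ \sigma/(C2^j)\}.$$
Each image keeps the list of items that have it as their image. If $d=1$, then $C=\sigma$, so all children are leaves.

2. **Exceptions.** Store, under their keys, all (retired item, petal) pairs that no trial serves. Also store all (survivor, petal) pairs whose keys lie in $H_J$.

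3. **Inverter.** Number all (item, petal) pairs within $[N]$, where $N$ is the least power of two with $N\ge|\mathcal F|W$. Let $f$ map a (survivor, petal) pair to its key if that key is outside $H_J$. Give every other index its own dummy value. By Proposition 3(ii), we may apply Proposition 2 with $D=(2J+1)C+1$ and $t=\lceil\sigma\rceil$.

There are at most $(J+1)K=\tilde O(1)$ children. Labels remain $\tilde O(1)$ words long because the depth is constant.

*Search.* To prepare $y$, compute $\Gamma(y)$ for each child's trial and prepare that child for $y\setminus U$. Neither depends on the label, so each node of the tree is prepared once, in time $\tilde O(W)$.

To answer $(\lambda,y)$, look it up among the exceptions and in the inverter. Then pass the spawned requests to each child, and replace each returned image by its list of items.

*Correctness.* A matching survivor is found by the inverter or among the exceptions. For a matching retired item, the petal $x\setminus y$ is either an exception or is served by some trial. In the second case, Proposition 4(iii) and induction show that the item is returned. This proves (a).

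For an item returned through a child, induction gives $|(x\triangle y)\setminus U|\le(2d-1)a$. Proposition 4(iv) then gives (b).

In each trial, an item has at most one image, and the spawned requests have distinct labels. So only one of those requests can return that image. By induction, an item is returned at most $(K+1)^d$ times, which proves (c).

*Overhead.* The inverter contributes $\tilde O(C\sigma^2)=\tilde O(\sigma^{\gamma_d})$. Every image has a nonempty list, so time charged to a child's outputs can be charged to outputs of the root.

A child at stage $j$ receives at most $2^j$ requests in expectation. Conditional on its trial, each has the expected overhead given by induction. A leaf therefore contributes $\tilde O(2^j)=\tilde O(\sigma)$. Any other child contributes, up to $\tilde O(1)$ factors,

$$2^j\Big(\frac{\sigma}{C2^j}\Big)^{\gamma_{d-1}}\le\Big(\frac\sigma C\Big)^{\gamma_{d-1}}=\sigma^{(3-\gamma_d)\gamma_{d-1}}=\sigma^{\gamma_d},$$

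where the last step is (2).

*Space.* By Proposition 4(i) and induction, a child has expected size

$$\tilde O\Big(\frac{|\mathcal F|}{C2^j}\cdot\frac W{\sigma_j}\Big)=\tilde O(|\mathcal F|W/\sigma).$$

By Proposition 4(ii), a petal of a retired item remains unserved with probability at most $1/W$. This gives at most $|\mathcal F|$ such exceptions in expectation. Proposition 3 bounds $H_J$ and the other exceptions, and Proposition 2 bounds the inverter. The items and their lists take $\tilde O(|\mathcal F|)$ words, which is within the bound because $\sigma\le W$.

*Construction.* At stage $j$, split the (item, petal) pairs of $\mathcal F_j$ into $\lceil\sigma\rceil$ blocks. For each block, put its keys in a dictionary and scan all pairs to count how often those keys occur. This sweep visits each pair together with the multiplicity of its key. It takes $\tilde O(|\mathcal F|W\sigma)$ time and $\tilde O(|\mathcal F|W/\sigma)$ space.

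One sweep determines which items retire, and a second determines their selected petals in all $K$ trials. Once the images and $H_J$ are known, the exceptions are found by going through all petals. Proposition 2 and induction bound the remaining work. □

### 3.5 Storage and Computational Costs

We now return to binary codes, starting with a fixed dataset.

**Theorem 1 [Search Complexity for Arbitrary Data].** *Fix $r,d\ge1$ and let $1\le\sigma\le L^r$. Every set of $n$ codes in $\{0,1\}^p$ has an index that uses $\tilde O(nL^r/\sigma)$ words and $O(p)$ further bits, in addition to the codes. It is built within that space in expected time $O(np)+\tilde O(nL^r\sigma)$.*

*The index answers every $r$-neighbor query exactly. For a query $\mathbf q$ independent of its random bits, the expected time is*

$$O(p)+\tilde O\big(L^r+\sigma^{\gamma_d}+N_{(2d+1)r}(\mathbf q)\big).$$

**Proof.** Form the buckets of Section 3.1. For each class, a compacted trie of $O(n)$ words finds the bucket of a string in $O(p)$ time.

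Let $\mathcal V$ consist of all sets of positions whose membership depends on at most $r$ bits of the position's binary index. Then $|\mathcal V|=\tilde O(1)$. Any $r$ distinct indices are distinguished by at most $r$ bits. Hence, for disjoint sets $A,B$ with $|A|+|B|\le r$, some $V\in\mathcal V$ contains $B$ and avoids $A$.

*Index.* For each class, each $V\in\mathcal V$ and each $a\in\{0,\dots,r\}$, build the tree of Proposition 5 with parameter $\sigma^{(a)}=\max\{1,\sigma L^{a-r}\}$. A code with set $X$ in bucket $b$ contributes the item $((b,X\cap V),\,X\setminus V)$. Here $L^a\le W=O(L^a)$, so $\sigma^{(a)}\le W$ and $W/\sigma^{(a)}=O(L^r/\sigma)$.

The space and construction bounds thus hold in expectation. Restart the construction of the trees whenever it exceeds twice its expected space bound. The space bound then always holds, and the expected times at most double.

*Search.* For each class, find the query's bucket $b$ and its set $Y$. Skip the class if there is no such bucket or if $|Y|>\ell$. For each $V$ and $a$, prepare $Y\setminus V$ once. Then issue the requests

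$$\Big(\big(b,\ (Y\cap V)\setminus B\big),\ Y\setminus V\Big),\qquad B\subseteq Y\cap V,\quad |B|\le r-a. \tag{4}$$

Call the returned codes *candidates*. Test each in $\tilde O(1)$ time, and report it if it is within distance $r$ and has not been reported before.

An $r$-neighbor shares the query's bucket for some class. Let $X$ be its set there. Take $A=X\setminus Y$, $B=Y\setminus X$, $a=|A|$, and a set $V$ containing $B$ and avoiding $A$. The corresponding item matches (4), so the neighbor is reported.

*Time.* By Proposition 5(b), every candidate is within distance $(r-a)+(2d+1)a\le(2d+1)r$ of $\mathbf q$. Different sets $B$ give different labels, so each code is a candidate $\tilde O(1)$ times in total. For each tree, the preparation and the expected overheads sum to

$$\tilde O\big(L^a+L^{r-a}(\sigma^{(a)})^{\gamma_d}\big)=\tilde O(L^r+\sigma^{\gamma_d}).$$

There are $\tilde O(1)$ trees. □

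For example, $\sigma=L^{r/\gamma_d}$ gives the errata-tree exponent $r$ with $\tilde O(nL^{(1+3^{-d})r/2})$ words, at the price of $N_{(2d+1)r}$ in place of $N_r$. We are mainly interested in the other end of the trade-off.

**Theorem 2 [Online Search in Linear Space].** *Fix $r,d\ge1$, and put*

$$R=(2d+1)r,\qquad e=\max\{2r,\ \gamma_dr-\tfrac12\}.$$

*Any sequence of distinct codes can be maintained under insertions, without knowing its length, in $O(np)$ bits, where $n\ge2$ is the current size. Every $r$-neighbor query is answered exactly. If the codes and the query are independent of the structure's random bits, the expected search time is*

$$O(p\log n)+\tilde O\big((\log n)^e+N_R(\mathbf q)\big),$$

*and the expected amortized insertion time is $O(p\log n)+\tilde O((\log n)^{2r+1})$. For $d=\lceil\log_3(4r+1)\rceil$ we have $e=2r$, which gives (1).*

**Proof.** Rebuild everything when $n$ reaches a power of two. While $2^h\le n<2^{h+1}$, use $L=h+1+\lceil\log_2p\rceil$. Then $L=O(p)$ and $L=\tilde O(\log n)$.

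*Short codes: $p\le L^2$.* We look up every string in the query ball, using the naming technique of [23]. Cut each code into $\lceil p/L\rceil$ blocks of at most $L$ bits, and put a balanced binary tree over the blocks. Give a serial number to each distinct substring occurring at each node. A dictionary finds this number from the block at a leaf, or from the two children's numbers at an inner node.

An insertion takes $O(p)$ expected amortized time and adds $O(\lceil p/L\rceil)$ words, which is $O(p)$ bits. For a query, first look up the numbers of its substrings, treating a missing number as undefined at all ancestors. Changing at most $r$ bits affects $O(\log p)$ nodes. The changed string is stored exactly when its root has a number. The whole search takes $\tilde O(p^r)=\tilde O(L^{2r})$ expected time.

*Long codes: $p>L^2$.* Use the logarithmic method [24]. Keep the codes in groups whose sizes are distinct powers of two, and merge groups of equal size as they arise. Index each group by Theorem 1, with the common value of $L$ and with $\sigma=L^{r-3/4}$.

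The indexes, including construction space, take

$$O(np)+nL^{7/4}(\log p)^{O(1)}\le O(np)+np^{7/8}(\log p)^{O(1)}=O(np)$$

bits. Each code takes part in $O(\log n)$ constructions, which gives the insertion bound.

A query visits $O(\log n)$ disjoint groups, and their counts of nearby codes add up to $N_R(\mathbf q)$. The remaining cost is $O(p\log n)+\tilde O(L^{r+1}+L^{1+\gamma_d(r-3/4)})$. We have $r+1\le2r$, and $\gamma_d\ge2$ gives $1+\gamma_d(r-3/4)\le\gamma_dr-1/2$.

Finally, $3^d\ge4r+1$ implies $\gamma_dr\le2r+1/2$, so $e=2r$. □

## 4 Random Data and Approximate Search

In two settings the term $N_R$ can be removed. The first contains the setting of Theorem 1 in [1].

**Corollary 1.** *Fix $r$, and let $R$ be as in (1). Suppose that the dataset comes from $n$ draws, independent of the structure's random bits, and that one of the following holds:*

*(i) the draws are independent and uniform on $\{0,1\}^p$;*

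*(ii) the draws may be dependent, but each takes any given value with probability at most $1/(np^R)$.*

*Then, for every fixed query, the expected cost of exact $r$-neighbor search is $O(p\log n)+\tilde O((\log n)^{2r})$.*

**Proof.** A ball of radius $R$ contains at most $(p+1)^R$ strings. In case (ii), this gives $\mathbb EN_R(\mathbf q)\le(1+1/p)^R=O(1)$.

In case (i), condition on the number $n'$ of distinct codes. The dataset is then a uniformly random set of size $n'$. The short-code search has no $N_R$ term. In the long-code case, $n'\le2^L\le2^{\sqrt p}$, so $\mathbb EN_R(\mathbf q)\le2^{\sqrt p-p}(p+1)^R=O(1)$. □

The hidden powers of $\log p$ do not affect the comparison with [1]. If $p\ge(\log n)^{2r+1}$, the second term is $O(p)$. Otherwise they are powers of $\log\log n$.

The second setting needs no assumption on the data. In $(r,R)$-*near neighbor search*, one must return a code within distance $R$ of the query, or correctly declare that there is none within distance $r$.

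**Corollary 2.** *Fix $r,d\ge1$, and let $R$ and $e$ be as in Theorem 2. Its structure solves $(r,R)$-near neighbor search without error. For every dataset and query independent of its random bits, the expected time is $O(p\log n)+\tilde O((\log n)^e)$.*

**Proof.** For short codes, run the exact search. For long codes, stop at the first candidate. Every candidate is within distance $R$, and the time before the first one is bounded by the preparations and overheads. If there is no candidate, there is no $r$-neighbor. □

Thus approximation factor $5$ gives exponent at most $9r/4$, factor $7$ gives at most $27r/13$, and factor $2\lceil\log_3(4r+1)\rceil+1$ gives $2r$.

## 5 Conclusion

For a fixed radius $r$, contraction trees support insertion and exact search in linear space. Their expected search cost has exponent $2r$, plus a term that counts the codes within distance $O(r\log(r+1))$ of the query. The arrangement of the other codes does not enter the bound. This is achieved by merging the codes that would otherwise force the cubic cost of general function inversion.

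Two questions remain open. We do not know whether $N_R$ can be replaced by $N_r$ with the same exponent. We also do not know whether the search bound is compatible with insertions as fast as those of the Hamming Weight Tree.
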